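# Exact asymptotics of backward elimination for $\ell_{2,0}$-norm constrained multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Backward elimination gives approximate solutions of the $\ell_{2,0}$-norm constrained least squares problem at every sparsity level. We determine what it selects under an independent Gaussian design with $n$ observations, $k$ variables and $p$ responses, where $k$ is proportional to $n$. For every $p$, the coefficient paths are distributed like the prediction errors of a new observation, shifted by the true coefficients and absorbed at a common boundary. When $p\to\infty$, however slowly, this yields a deterministic limit for the whole path, given by an inverse first-passage problem for Brownian motion. We also find the sharp signal strength required to recover the true variables. For $p=o(\log k)$, including a single response, backward elimination attains the information-theoretic threshold whenever $k/n\le 3/4$, even under linear sparsity. The constant $3/4$ is best possible, and it becomes $1/2$ when $p\gg\log k$.

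## 1 Introduction

Variable selection in multivariate linear regression leads to the problem

$$\min_{B\in\mathbb R^{k\times p}}\|Y-XB\|_F^2\quad\text{subject to}\quad \|B\|_{2,0}\le q, \tag{1}$$

where $Y$ is $n\times p$, $X$ is $n\times k$, and $\|B\|_{2,0}$ counts the non-zero rows of $B$. Oda *et al.* [17] treat (1) for $q=k,k-1,\dots,0$ in turn. They delete the smallest row of a least squares fit, refine the result by an extension of the discrete first-order algorithm of Bertsimas *et al.* [5], and choose $q$ by an information criterion. Their theory concerns convergence to a stationary point for one value of $q$. Their experiments, with $k/n$ as large as $0.8$, suggest that the path also finds the right variables. This raises a question about the classical method underlying their procedure: what does backward elimination select when $k$ is comparable to $n$?

Couvreur and Bresler [8] and Ament and Gomes [1] showed that backward elimination succeeds when the noise is small enough. Elesedy *et al.* [11] and She *et al.* [22] gave sufficient conditions for related pruning methods. The kick-one-out (KOO) method, which ranks the variables once in the full model, is consistent in high dimensions under suitable signal conditions [3, 18]. Exact proportional asymptotics are known for one round of screening [12] and for the lasso [4]. Sharp recovery thresholds are known for other procedures [7, 16, 19]. To our knowledge, neither kind of exact result was available for backward elimination. The difficulty is that it makes of order $n$ discontinuous decisions, each of which changes every remaining coefficient.

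We obtain three results.

- For all $n\ge k$ and all $p$, we describe the empirical law of the coefficient paths, with a non-asymptotic error bound (Theorem 1).
- For many responses and weak signals, we find the limiting law of the deletion times and the limit of the objective in (1) along the path (Theorem 2).
- For $p\ll\log k$ and for $p\gg\log k$, we find the threshold for exact recovery, including its constant (Theorem 3). It is always below that of the KOO method, and in an explicit range of $k/n$ no procedure has a lower one.

Section 2 introduces the algorithm and a representation of its path. Section 3 states the theorems, and section 4 compares the algorithm with other methods. All proofs are in the Appendix.

## 2 Model and Algorithm

### 2.1 Multivariate linear regression model

Let $k\le n$ and

$$Y=X\Theta+\mathcal E,\qquad \Theta=(\theta_1,\dots,\theta_k)'.$$

The entries of $X$ are independent $N(0,1)$, the rows of $\mathcal E$ are independent $N_p(0,\Sigma)$ with $\Sigma$ positive definite, and $X,\Theta,\mathcal E$ are independent. We call $\mathcal D=(X,\Theta,\mathcal E)$ data of size $(n,k)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

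For $A\subset\{1,\dots,k\}$, let $P_A$ be the projection onto the columns of $X_A$. Let $K_A$ be $(X_A'X_A)^{-1}$, padded with zeros to size $k\times k$. The least squares estimator in the model $A$ is $\hat\Theta_A=K_AX'Y$.

An intercept can be projected out, which lowers $n$ by one. Standardizing the responses by a matrix $G$ amounts to replacing $Y$ by $YG^{-1/2}$. If $G$ is the residual covariance matrix of the full model, it is independent of $(X,\Theta,X'Y)$ and can be conditioned on.

### 2.2 Backward elimination

A subscript $m$ refers to the set $A_m$ of variables left after $m$ deletions. The *state* of $j\in A_m$ is $(\hat\theta_{m,j},v_{m,j})$, where $\hat\theta_{m,j}$ is row $j$ of $\hat\Theta_m$ and $v_{m,j}=(K_m)_{jj}$. Its *score* is

$$T_{m,j}=\|\hat\theta_{m,j}\|^2/v_{m,j}\quad(\text{Rule F}),\qquad T_{m,j}=\|\hat\theta_{m,j}\|^2\quad(\text{Rule M}).$$

The score of Rule F is the increase in the residual sum of squares $\mathrm{RSS}_m$ caused by deleting $j$. Rule M is the deletion rule of [17].

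**Algorithm 1** Backward elimination

> Set $A_0=\{1,\dots,k\}$.
> **for** $m=0,\dots,k-1$:
> Find the $j\in A_m$ with the smallest score.
> Set $\beta_m=T_{m,j}$, $\tau_j=m$ and $A_{m+1}=A_m\setminus\{j\}$.

Ties have probability zero. We put $\beta_k=\infty$.

**Definition 1.** A *probe* of $\mathcal D$ with coefficient $\theta_0$ consists of independent $x_0\sim N_k(0,I)$, $e_0\sim N_p(0,\Sigma)$ and $d\sim\chi^2_{n+1}$, all independent of $(\mathcal D,\theta_0)$. Put $y_0=\Theta'x_0+e_0$ and

$$R_m=y_0-\hat\Theta_m'x_0,\qquad Q_m=1+x_0'K_mx_0 .$$

The state of the probe at step $m$ is $(\theta_0+R_m/\sqrt d,\ Q_m/d)$. Its score $T_{m,0}$ is computed from this state, and its deletion step is $\tau_0=\min\{m:T_{m,0}\le\beta_m\}$.

Thus $R_m$ is the prediction error of the $m$-th fit at a new observation. A probe has no influence on the path. The next proposition says that actual variables are probes of a smaller data set. It combines the dummy-variable identity of Salkever [21] with the idea of leaving out one variable, as in [10]. (See Appendix A.)

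**Proposition 1.** Let $J$ be a fixed set of $r$ variables and $V=X_J'X_J$. There are data $\mathcal D^J$ of size $(n-r,k-r)$ with coefficient matrix $\Theta_{J^c}$, and for each $j\in J$ a probe of $\mathcal D^J$ with coefficient $\theta_j$, with the following properties.

(a) Until a variable of $J$ is deleted, the variables outside $J$ have the same states in $\mathcal D$ and $\mathcal D^J$, and each $j\in J$ has the state of its probe.

(b) The probe of $j$ has $d=1/(V^{-1})_{jj}$. Given $(\mathcal D^J,V)$, the Gaussian parts of the probes are jointly Gaussian, with the correlation matrix of $V^{-1}$.

## 3 Asymptotic properties of Algorithm 1

The *record* $\mathcal R_{m,j}$ of a variable or probe consists of its true coefficient and its states at steps $0,\dots,m$. Our first theorem places no restriction on $p$, $\Sigma$ or the size of the signals. (See Appendix B.)

**Theorem 1.** Let $\theta_0,\theta_1,\dots,\theta_k$ be independent with a common law. Under either rule, for every $m<k$ and every measurable $\phi$ with $|\phi|\le1$,

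$$E\left|\frac1k\sum_{j\in A_m}\phi(\mathcal R_{m,j})-E\big[\phi(\mathcal R_{m,0})I(\tau_0\ge m)\mid\mathcal D\big]\right|\le Ck^{-1/8},$$

where $C$ is an absolute constant.

For example, let $P(\theta_j=0)=\pi_0>0$. The number of irrelevant variables in $A_m$ is then

$$k\pi_0P(\tau_0\ge m\mid\mathcal D,\theta_0=0)+O_P(k^{7/8}).$$

The event in this formula depends only on the computed path, a new observation and $d$. Its probability can therefore be estimated from a validation sample of any diverging size.

With many responses, the law of the probe has a deterministic limit. Put

$$\sigma_1=\operatorname{tr}\Sigma,\qquad \sigma_2=(2\operatorname{tr}\Sigma^2)^{1/2},\qquad \mu_j=n\|\theta_j\|^2/\sigma_2 .$$

We assume the following as $n\to\infty$.

- **(A1)** $k/n\to\kappa\in(0,1)$ and $\|\Sigma\|/\sigma_2\to0$.
- **(A2)** The $\theta_j$ are independent with a common law. The $\mu_j$ are uniformly bounded and converge in law to a random variable $\mu$. Moreover, $n\|E\theta_j\theta_j'\|/\sigma_2\to0$.
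- **(A3)** Under Rule M, $(\operatorname{tr}\Sigma)^2/(n\operatorname{tr}\Sigma^2)\to\gamma<\infty$. Under Rule F nothing more is assumed, and we put $\gamma=0$.

For $\Sigma=I_p$, (A1) requires of $p$ only that $p\to\infty$, and Rule M has $\gamma=\lim p/n$. Condition (A2) places the signals at the scale of the fluctuations of the scores. Its last part holds if the signals are sparse or point in many directions.

Let $B_1,B_2$ be standard Brownian motions, independent of each other and of $\mu$. For $0\le t\le1$, define

$$\alpha_t=1-\kappa(1-t),\qquad Z_t=B_1(\alpha_t^{-2})+\sqrt\gamma\,\alpha_t^{-2}B_2(\alpha_t),\qquad W_t=\mu+Z_t .$$

Algorithm 1 deletes variables at a constant rate. We therefore seek a boundary whose first-passage time is uniform, which is an inverse first-passage problem [2, 9]. The proof of the next proposition uses the compactness argument of Anulova [2] and the uniqueness argument of Loynes [14]. (See Appendix C.)

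**Proposition 2.** (a) There is an upper semicontinuous $b:[0,1]\to[-\infty,\infty]$, with $b_1=\infty$, for which

$$\tau=\inf\{t:W_t\le b_t\}$$

is uniform on $[0,1]$. The time $\tau$ is almost surely unique, $W_\tau=b_\tau$ almost surely, and $b$ is unique almost everywhere.

(b) Let $W^n\to W$ uniformly almost surely. Let $\tau^n$ be the first point of a finite grid at which $W^n\le b^n$, where $b^n$ is non-random and $b^n_1=\infty$. If the law of $\tau^n$ tends to the uniform law, then $\tau^n\to\tau$ in probability.

We can now describe the whole path. (See Appendix D.)

**Theorem 2.** Assume (A1)–(A3).

(a) The empirical law of $(\mu_j,\tau_j/k)$, $j=1,\dots,k$, converges weakly in probability to the law of $(\mu,\tau)$.

(b) Under Rule F, put $\rho(t)=\alpha_tE[W_tI(\tau\le t)]$. Then, in probability,

$$\max_{0\le m\le k}\left|\frac{\mathrm{RSS}_m-\mathrm{RSS}_0-m\sigma_1}{k\sigma_2}-\rho(m/k)\right|\to0 .$$

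Part (a) gives the proportion of variables of each strength that is retained at each sparsity level. Part (b) gives the value reached in (1), and also the choice made by an information criterion. Indeed, if $\hat m$ minimizes $\mathrm{RSS}_m+(\sigma_1+\lambda\sigma_2)|A_m|$, then $\hat m/k$ converges to the minimizer of $\rho(t)-\lambda t$ whenever that minimizer is unique.

Finally, we consider exact recovery of a non-random $\Theta$ with $s$ non-zero rows. In place of (A1)–(A3), assume

- **(B)** $\Sigma=I_p$, $\ \limsup s/n<1$, $\ (k-s)/(n-s)\to\kappa\in(0,1)$ and $\ \log s/\log k\to\vartheta\in(0,1]$.

Let $\mathcal P(a)$ be the set of such $\Theta$ whose non-zero rows satisfy $(n-s)\|\theta_j\|^2\ge a$. For a given procedure, consider the infimum over $\mathcal P(a)$ of the probability of returning the true support. The procedure *has threshold* $a_0$ if, for every $\epsilon\in(0,1)$, this infimum tends to one for $a=(1+\epsilon)a_0$ and to zero for $a=(1-\epsilon)a_0$. We distinguish two cases:

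$$\begin{aligned}
&\text{Case I: } p/\log k\to0, && a_*=2\big(\sqrt{\log k}+\sqrt{\log s}\big)^2, && a_\dagger=2\log s;\\
&\text{Case II: } p/\log k\to\infty, && a_*=2\sqrt p\,\big(\sqrt{\log k}+\sqrt{\log s}\big), && a_\dagger=2\sqrt{p\log s}.
\end{aligned}$$

The threshold is as follows. (See Appendix E.)

**Theorem 3.** Assume (B). Use Rule F, or either rule in Case I. Then Algorithm 1, stopped when $s$ variables remain, has threshold

$$\max\Big\{a_*,\ \frac{a_\dagger}{1-\kappa}\Big\}. \tag{2}$$

Above (2), Rule F also succeeds without knowing $s$. It suffices to stop as soon as the smallest score exceeds $2(1+\epsilon')\log k$ in Case I, or $p+2(1+\epsilon')\sqrt{p\log k}$ in Case II, for any sufficiently small fixed $\epsilon'>0$.

The two terms in (2) come from different parts of the path. Early on, the noise is inflated, but a true variable only has to beat a typical irrelevant one. At the end it has to beat the strongest irrelevant variable, but by then the inflation has disappeared.

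## 4 Comparison with other methods

The KOO method ranks the variables by the scores of Rule F at step zero. In the limit of Theorem 2, it deletes them in the order of $W_0$. Rule M is a randomized rule based on the process for Rule F, with $B_2$ as the randomization. The next proposition shows that Rule F dominates both along the whole path. (Both propositions of this section are proved in Appendix F.)

**Proposition 3.** Let $\gamma=0$. Let $\tilde\tau$ be a uniformly distributed stopping time of $W$, possibly using independent randomization. Then, for all $x$ and $t$,

$$P(\mu>x,\ \tilde\tau>t)\le P(\mu>x,\ \tau>t).$$

**Proposition 4.** Assume (B), in Case I or II.

(a) Keeping the $s$ largest KOO scores has threshold $a_*/(1-\kappa)$.

(b) For every procedure and every $\epsilon\in(0,1)$, the infimum over $\mathcal P((1-\epsilon)a_*)$ of the probability of exact recovery tends to zero.

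Hence backward elimination always has a strictly smaller threshold than the KOO method. It is optimal among all procedures, including exhaustive search, exactly when $a_\dagger/(1-\kappa)\le(1+o(1))a_*$. Table 1 gives this range.

**Table 1.** Range in which backward elimination attains the optimal threshold.

| | For given $\vartheta$ | For all $\vartheta$ |
|---|---|---|
| Case I | $\kappa\le1-\vartheta/(1+\sqrt\vartheta)^2$ | $\kappa\le3/4$ |
| Case II | $\kappa\le1/(1+\sqrt\vartheta)$ | $\kappa\le1/2$ |

Two limitations should be stated. For bounded $p$, Theorems 1 and 3 apply, but we have not proved that the random law in Theorem 1 has a deterministic limit. Also, our results do not cover correlated designs or the re-entry of deleted variables, which the refinement step of [17] permits.

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$. We use the following standard facts.

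**(T1)** [13] Let $\xi,\tilde\xi$ be standard Gaussian vectors with cross-covariance $\varrho I$. Gebelein's inequality is $\operatorname{Var}E[f(\tilde\xi)\mid\xi]\le\varrho^2\operatorname{Var}f(\xi)$. Nelson's inequality gives
$$P(\xi\in U,\tilde\xi\in\tilde U)\le\{P(\xi\in U)P(\tilde\xi\in\tilde U)\}^{1/(1+|\varrho|)}.$$
The $L^r$ norms of Gaussian polynomials of bounded degree are comparable.

**(T2)** [6] An $L$-Lipschitz function of $\xi$ deviates from its median by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$. If a function is Lipschitz only on a set of high probability, we apply this to a Lipschitz extension. For symmetric $M$,
$$P\big(|\xi'M\xi-\operatorname{tr}M|>2\|M\|_F\sqrt x+2\|M\|x\big)\le2e^{-x}.$$

**(T3)** [20] The singular values of an $N\times r$ standard Gaussian matrix, $r\le N$, lie within $\sqrt r+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$. If $k/n\to\kappa<1$, each moment of $n\|K_0\|$ is bounded for large $n$.

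**(T4)** [15] Suppose that $E|U_l-U_m|^4\le g(l,m)^2$ for all $l\le m$, where $g\ge0$ is additive over adjacent intervals. Then $E\max_{l\le i\le m}|U_i-U_l|^4\le Cg(l,m)^2$.

### A Proof of Proposition 1

Choose an orthogonal matrix, depending only on $X_J$, that maps $X_J$ to $(O,V^{1/2})'$. Applying it to the data changes no state. The other columns and the errors keep their law and are independent of $V$. Let their first $n-r$ rows define $\mathcal D^J$, and call their last $r$ rows $(X_+,\mathcal E_+)$.

For $A\subset J^c$, the model $A\cup J$ fits the last $r$ rows exactly. Its estimator and inverse Gram matrix on $A$ are therefore those of $\mathcal D^J$, say $\hat\Theta_A^J$ and $K_A^J$. By block inversion, the corresponding quantities on $J$ are

$$\Theta_J+V^{-1/2}\{\mathcal E_+-X_+(\hat\Theta^J_A-\Theta_{J^c})\},\qquad V^{-1/2}(I+X_+K_A^JX_+')V^{-1/2}.$$

Put $d_j=1/(V^{-1})_{jj}\sim\chi^2_{n-r+1}$. Take row $j$ of $V^{-1/2}(X_+,\mathcal E_+)$, multiplied by $\sqrt{d_j}$, as the Gaussian part of the probe of $j$. This gives (b), and (a) follows by induction on the step. □

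### B Proof of Theorem 1

Fix $m$, and write $I_j=I(\tau_j\ge m)$ and $\phi_j=\phi(\mathcal R_{m,j})$. Let $F_\phi(\mathcal D)$ be the conditional expectation in the theorem, and let $F_1$ be the case $\phi=1$. Put $\mathcal D^-=\mathcal D^{\{1\}}$. Proposition 1 gives

$$E[\phi_1I_1\mid\mathcal D^-]=F_\phi(\mathcal D^-). \tag{B.1}$$

First, we show that

$$E\big[I_1|F_\phi(\mathcal D)-F_\phi(\mathcal D^-)|\big]\le Cn^{-1/2}. \tag{B.2}$$

Let $\xi_1$ be the Gaussian part of the probe representing variable 1, and recall that $V\sim\chi_n^2$. Take a probe of $\mathcal D$, split $x_0=(x_{01},x_0^-)$, and put $\xi_0=(x_0^-,e_0)$ and $h=x_{01}/\sqrt V$. Substitute the formulas of Appendix A into Definition 1. On $\{I_1=1\}$, this probe has, up to step $m$, the states computed in $\mathcal D^-$ from

$$\tilde d=\frac d{1+h^2},\qquad \tilde\xi=\frac{\xi_0-h\xi_1}{\sqrt{1+h^2}}.$$

On the same event, $\beta_0,\dots,\beta_{m-1}$ are the same for $\mathcal D$ and $\mathcal D^-$.

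Condition on $(\mathcal D^-,V,h)$, which is independent of $(\xi_0,\xi_1)$. By Pinsker's inequality, replacing $\tilde d$ by a $\chi_n^2$ variable costs at most $C(\sqrt n\,h^2+n^{-1/2})$. By Gebelein's inequality, replacing $\tilde\xi$ by a vector independent of $\xi_1$ changes the conditional expectation given $\xi_1$ by at most $|h|$ in $L^2$. Since $Eh^2=1/(n-2)$, (B.2) follows.

Next, put $\pi=1-m/k$ and consider data of size $(n+2,k+2)$. By exchangeability, two given variables both survive $m$ steps with probability $\pi^2+O(1/k)$. Apply (B.1) to the first variable, and then (B.2) and (B.1) to the second. The same probability equals $EF_1(\mathcal D)^2+O(n^{-1/2})$. Similarly, $EF_1(\mathcal D)=\pi+O(1/k)$. Therefore

$$E|F_1(\mathcal D)-\pi|\le Ck^{-1/4}. \tag{B.3}$$

Finally, put $U_j=I_j\{\phi_jF_1(\mathcal D)-F_\phi(\mathcal D)\}$. By (B.2), replacing $\mathcal D$ by $\mathcal D^-$ inside $F_1$ and $F_\phi$ changes $EU_1U_2$ by $O(n^{-1/2})$. On $\{I_1=1\}$, the second factor then agrees with a function of $\mathcal D^-$. The first factor has conditional mean zero by (B.1). Hence $E(k^{-1}\sum_jU_j)^2\le Ck^{-1/2}$.

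With $\hat F=k^{-1}\sum_j\phi_jI_j$, we have $k^{-1}\sum_jU_j=\hat FF_1-\pi F_\phi$. Using (B.3), and also $|\hat F|\le\pi$ and $|F_\phi|\le F_1$, we obtain

$$E|\hat F-F_\phi|\le\min\{Ck^{-1/4}/\pi,\ 2\pi+Ck^{-1/4}\}\le Ck^{-1/8}.\qquad\square$$

### C Proof of Proposition 2

Consider a sequence as in (b), and set $b^n=-\infty$ off the grid. Along a subsequence, the closed sets $\{(t,y):y\le b_t^n\}$ converge in the Hausdorff metric on $[0,1]\times[-\infty,\infty]$. The limit is $\{(t,y):y\le b_t\}$ for an upper semicontinuous $b$ with $b_1=\infty$. Let $\tau$ be the first-passage time of $W$ below $b$. Closedness gives $\liminf\tau^n\ge\tau$.

The process $W-B_1(1)$ is independent of $B_1(1)$, so $\min_{u\le t}(W_u-b_u)$ has no atom at zero. Thus, almost surely, for each rational $t\ge\tau$ there is $u\le t$ with $W_u<b_u$. This gives $\limsup\tau^n\le t$. Hence $\tau^n\to\tau$ along the subsequence, and $\tau$ is uniform.

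Such a sequence exists. Take $W^n=W$, and at each time $i/n$ remove the mass $1/n$ of surviving paths with the lowest values. This proves existence.

Suppose that $b$ and $\tilde b$ both have uniform first-passage times, and let $U=\{t:b_t\ge\tilde b_t\}$. If $\min(\tau,\tilde\tau)$ lies in $U$, it equals $\tau$. Otherwise it equals $\tilde\tau$. Therefore

$$P(\min(\tau,\tilde\tau)\le t)\le P(\tau\in U\cap[0,t])+P(\tilde\tau\in U^c\cap[0,t])=t.$$

It follows that $\tau=\tilde\tau$ almost surely, and this also proves (b).

Finally, $\limsup_{u\uparrow\tau}b_u\le W_\tau\le b_\tau$. There are only countably many $t$ with $\limsup_{u\uparrow t}b_u<b_t$. Hence $W_\tau=b_\tau$ almost surely, which determines $b$ almost everywhere. □

### D Proof of Theorem 2

Write $E_0$ and $\operatorname{Cov}_0$ for moments given $\mathcal D$, and put

$$L_A=K_AX',\quad w=XK_0x_0,\quad \Omega=\frac{\mathcal E\mathcal E'-\sigma_1I}{\sigma_2},\quad \alpha_A=1-\frac{|A|}n,\quad \varepsilon_n=\frac{\|\Sigma\|}{\sigma_2}+\frac1{\sqrt n}.$$

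The covariance matrix of $w$ has norm $\|K_0\|=O_P(1/n)$. Since $P_Aw=L_A'x_0$, the quantities of Definition 1 in the model $A$ are

$$R_A=e_0-\mathcal E'P_Aw+(X\Theta)'(I-P_A)w,\qquad Q_A=1+\|P_Aw\|^2. \tag{D.1}$$

The noise part of the score is

$$N_A=\frac{\|e_0-\mathcal E'P_Aw\|^2-\sigma_1Q_A}{\sigma_2}=\frac{\|e_0\|^2-\sigma_1-2e_0'\mathcal E'P_Aw}{\sigma_2}+w'P_A\Omega P_Aw .$$

#### D.1 Estimates that hold for all models

**Lemma 1.** Assume (A1). With probability tending to one, the following hold uniformly over $B\subset A$.

(i) Up to additive constants, $N_A$ and $\sqrt n\,Q_A$ are quadratic forms in a standard Gaussian vector, with operator norms $O(\varepsilon_n)$.

(ii) $E_0N_A=O(1)$ and $E_0Q_A=\alpha_A^{-1}+o(1)$. All covariances between an $N$ and a $Q$ are $O(1/n)$, and

$$\operatorname{Cov}_0(N_A,N_B)=\frac1{\alpha_B^2}+o(1),\qquad \frac n2\operatorname{Cov}_0(Q_A,Q_B)=\frac{1-\alpha_B}{\alpha_A\alpha_B^2}+o(1).$$

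(iii) The quantity

$$g(A,B)=\frac{\|(P_A-P_B)\Omega\|_F^2}{n^2}+\frac{\|(P_A-P_B)\mathcal E\Sigma^{1/2}\|_F^2}{n\sigma_2^2}+\frac{|A\setminus B|}n$$

is at most $C|A\setminus B|/n+o(1)$.

*Proof.* We work on the event that all singular values of $X$ are of order $\sqrt n$. By (T2) and a net of the unit sphere of $\mathbb R^n$, with probability tending to one,

$$\|\mathcal E\Sigma^{1/2}\|\le C\sqrt n\,\sigma_2\varepsilon_n,\qquad\|\Omega\|\le Cn\varepsilon_n. \tag{D.2}$$

This proves (i).

We have $E_0Q_A=1+\operatorname{tr}K_A$ and $\operatorname{Cov}_0(Q_A,Q_B)=2\operatorname{tr}K_AK_B$. For fixed sets, the inverse Wishart moments and block inversion give

$$E\operatorname{tr}K_A=\frac{|A|}{n-|A|-1},\qquad nE\operatorname{tr}K_B^2=\frac{1-\alpha_B}{\alpha_B^3}+o(1),$$

$$E[\operatorname{tr}K_AK_B\mid X_B]=\frac{n-|B|-1}{n-|A|-1}\operatorname{tr}K_B^2 .$$

Both $\operatorname{tr}K_A$ and $n\operatorname{tr}K_AK_B$ are $O(1/n)$-Lipschitz in $X$ on our event, and they have bounded moments by (T3). Thus (T2) and a union bound over at most $4^k$ pairs prove the statements about $Q$.

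Direct calculation gives

$$\operatorname{Cov}_0(N_A,N_B)=1+\frac4{\sigma_2^2}\langle L_A\mathcal E\Sigma^{1/2},L_B\mathcal E\Sigma^{1/2}\rangle+2\langle L_A\Omega L_A',L_B\Omega L_B'\rangle .$$

The entries of $\Omega$ on and above the diagonal are uncorrelated, with variances $1$ and $1/2$ respectively. Also $L_AL_B'=K_B$. The mean of this covariance over $\mathcal E$ is therefore $(1+\operatorname{tr}K_B)^2+O(1/n)$. The mean of $g(A,B)$ is $O(|A\setminus B|/n)$.

The first inequality in (D.2) defines a convex set of standard Gaussian matrices $\mathcal E\Sigma^{-1/2}$. On this set, $\Omega$ is $O(\sqrt n\,\varepsilon_n)$-Lipschitz in the Frobenius norm. Hence

$$\sigma_2^{-1}\|(L_A\pm L_B)\mathcal E\Sigma^{1/2}\|_F,\qquad\|L_A\Omega L_A'\pm L_B\Omega L_B'\|_F,\qquad g(A,B)^{1/2}$$

are $O(\varepsilon_n/\sqrt n)$-Lipschitz there. Deviations of fixed size have probability at most $2e^{-cn/\varepsilon_n^2}$, which permits a union bound over all pairs. By the moment comparison in (T1), the values around which these norms concentrate are their $L^2$ norms up to $o(1)$. Polarization gives the covariance of $N$, and (iii) follows as well.

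Finally, if $M$ depends only on $X$ and $\|M\|\le C/n$, then $\operatorname{tr}(M\Omega)$ is a centered quadratic form with Frobenius norm $O(n^{-1/2})$ and operator norm $O(1/n)$. By (T2), it is $O(1)$ simultaneously for $4^k$ such matrices. Apply this to $E_0N_A=\operatorname{tr}(L_A'L_A\Omega)$ and to $n\operatorname{Cov}_0(N_A,Q_B)=2n\operatorname{tr}(L_A'K_BL_A\Omega)$, for arbitrary $A,B$. □

#### D.2 Limit of a probe

Let $\zeta_1,\zeta_2$ be centered and jointly Gaussian, with covariance matrices of norm at most $\lambda_1,\lambda_2$. Then

$$\operatorname{Var}(\zeta_1'M\zeta_2)\le2\lambda_1\lambda_2\|M\|_F^2. \tag{D.3}$$

Hence the increments of $N_m$ and $\sqrt n\,Q_m$ between steps $l$ and $m$ have conditional variance at most $Cg(A_l,A_m)$. Because the projections $P_m$ decrease, this bound is additive over adjacent intervals. By (T1), (T4) and Lemma 1(iii), the two centered processes are asymptotically equicontinuous in $m/k$. By Lemma 1(i) and (ii), their finite-dimensional laws are asymptotically Gaussian with the stated covariances.

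We next include the signals. Condition (A2) gives $\|\Theta\|_F^2\le C\sigma_2$ and

$$E\|\Theta\Theta'\|_F^2\le Ck\sigma_2^2/n^2+k^2\|E\theta_1\theta_1'\|_F^2=o(\sigma_2^2).$$

Expand $\sigma_2^{-1}\|\sqrt d\,\theta_0+R_m\|^2$ by (D.1), and put $H=X\Theta$. Apart from $d\|\theta_0\|^2/\sigma_2$, each term containing $H$ or $\theta_0$ has an additive bound on the variances of its increments, as above. The totals of these bounds, and the initial variances, are at most constant multiples of

$$\frac{\|HH'\|_F^2+\|H\mathcal E'\|_F^2}{n^2\sigma_2^2},\qquad\frac{\|H\Sigma^{1/2}\|_F^2}{n\sigma_2^2},\qquad\frac{n\theta_0'\Sigma\theta_0+\|\mathcal E\theta_0\|^2+\|H\theta_0\|^2}{\sigma_2^2}.$$

All of these are $o_P(1)$. Therefore (T4) gives, uniformly in $m$,

$$\frac{\|\sqrt d\,\theta_0+R_m\|^2-\sigma_1Q_m}{\sigma_2}=\mu_0+h_m+N_m-E_0N_m+o_P(1), \tag{D.4}$$

where

$$h_m=\sigma_2^{-1}\big(\|\hat\Theta_m-\Theta\|_F^2-\sigma_1\operatorname{tr}K_m\big).$$

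Here $\max_m|h_m|=O_P(1)$. Indeed, with $D_A=(L_AX-I)\Theta$,

$$h_A=E_0N_A+2\sigma_2^{-1}\langle L_A\mathcal E,D_A\rangle+\sigma_2^{-1}\|D_A\|_F^2 .$$

The first and last terms are $O(1)$. Given $(X,\Theta)$, the middle term is centered Gaussian with variance $O(\varepsilon_n/n)$, so it is $o(1)$ for all $A$ at once.

Put $\bar Q_m=E_0Q_m$ and

$$W_m^n=\frac{\bar Q_m(T_{m,0}-\sigma_1)}{\sigma_2}-h_m\ \ (\text{Rule F}),\qquad W_m^n=\frac{nT_{m,0}-\sigma_1\bar Q_m}{\sigma_2}-h_m\ \ (\text{Rule M}).$$

Define $b_m^n$ by the same formulas with $\beta_m$ in place of $T_{m,0}$. Then $b^n$ is a function of $\mathcal D$, and $\tau_0$ is the first step with $W^n_m\le b^n_m$.

Under Rule F, (D.4) gives $W_m^n=\mu_0+N_m-E_0N_m+o_P(1)$. Under Rule M, there is the additional term

$$\frac{\sigma_1}{\sigma_2}\Big\{Q_m-\bar Q_m-\bar Q_m\frac{d-n}n\Big\}.$$

By Lemma 1, this term is asymptotically independent of $N$. Its covariance at times $u\le t$ tends to

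$$\gamma\Big(\frac{1-\alpha_t}{\alpha_u\alpha_t^2}+\frac1{\alpha_u\alpha_t}\Big)=\frac\gamma{\alpha_u\alpha_t^2}.$$

Thus, under either rule, the conditional law of $(\mu_0,W^n_{\lfloor k\cdot\rfloor})$ given $\mathcal D$ converges in probability to the law of $(\mu,W)$, for the uniform topology.

#### D.3 Proof of (a)

By (B.3), the conditional law of $\tau_0/k$ tends to the uniform law. From any subsequence, extract one along which this convergence and that of D.2 hold almost surely. Fix such data and use Skorokhod's representation. Proposition 2(b) shows that $(\mu_0,W^n,\tau_0/k)$ converges conditionally in law to $(\mu,W,\tau)$. Theorem 1 transfers this limit to the empirical law of $(\mu_j,\tau_j/k)$. □

#### D.4 Proof of (b)

For a variable or probe, put $\nu_{m,j}=n(\|\hat\theta_{m,j}-\theta_j\|^2-\sigma_1v_{m,j})/\sigma_2$. The constants in the bounds of D.2 depend polynomially on $n\|K_0\|$ and $\|X\|/\sqrt n$. By (T1)–(T4), the maxima over $m$ of $|h_m|$, $|W_m^n|$ and $|\nu_{m,0}|$ therefore have bounded second moments. Proposition 1 transfers these bounds to actual variables up to their deletion. This justifies the truncations and the convergence in $L^1$ below.

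Let $m=\lfloor kt\rfloor$. We have the identity

$$h_m=\frac1n\sum_{j\in A_m}\nu_{m,j}+\frac1n\sum_{j\notin A_m}\mu_j ,$$

and $\nu_{m,0}=h_m+N_m-E_0N_m+o_P(1)$. Apply Theorem 1 to truncations of $\nu_{m,j}$ and to $\mu_j$, and solve for $h_m$. This gives

$$\alpha_th_m\to\kappa E[Z_tI(\tau>t)+\mu I(\tau\le t)]\quad\text{in }L^1. \tag{D.5}$$

Variable 1 is a probe of $\mathcal D^{\{1\}}$, and $\beta_{\tau_1}$ is its score at deletion. For $l\le\tau_1$, the values of $h_l$ and $\bar Q_l$ in the two data sets differ by $\nu_{l,1}/n$ and $v_{l,1}$. Both are uniformly $o_P(1)$. Hence, by D.3, $(\tau_1/k,b^n_{\tau_1})$ converges in law to $(\tau,W_\tau)=(\tau,b_\tau)$.

By exchangeability, $\tau_1$ is uniform and independent of $b^n$. Approximating $b$ in $L^1$ by continuous functions, we obtain $E\int_0^1|b^n_{\lfloor ku\rfloor}-b_u|\,du\to0$.

Now $\mathrm{RSS}_m-\mathrm{RSS}_0=\sum_{l<m}\beta_l$ and $(\beta_l-\sigma_1)/\sigma_2=(b_l^n+h_l)/\bar Q_l$. The normalized sum in (b) thus converges, uniformly in $t$, to

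$$\int_0^t\big\{\alpha_ub_u+\kappa E[Z_uI(\tau>u)]+\kappa E[\mu I(\tau\le u)]\big\}\,du .$$

By time inversion, $\alpha_t^2Z_t$ is a martingale. So is $\alpha_tZ_t+\kappa\int_0^tZ_u\,du$. Using optional stopping for the second term, the three terms integrate to

$$E[\alpha_\tau W_\tau I(\tau\le t)],\qquad -E[\alpha_{t\wedge\tau}Z_{t\wedge\tau}],\qquad E[(\alpha_t-\alpha_\tau)\mu I(\tau\le t)].$$

Since $EZ_t=0$, their sum is $\rho(t)$. □

### E Proof of Theorem 3

Apply Proposition 1 with $J$ equal to the true support. The reduced data are pure noise. In this section, $(n,k)$ denotes their size, and all path quantities refer to them. Thus $k/n\to\kappa$ and $s=O(k)$, and the value of $\ell=\log k$ is unchanged to first order. With probability tending to one, all $s$ probes have $d=(1+o(1))n$. Recovery occurs exactly when all of them survive the $k$ steps.

Under Rule M, we multiply all scores by $n$. Put

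$$\begin{aligned}
&\text{Case I:}&& z(T)=\sqrt T, && \zeta=\sqrt a, && \varsigma=(1-\kappa)^{-1/2};\\
&\text{Case II:}&& z(T)=(T-p)/\sqrt{2p}, && \zeta=a/\sqrt{2p}, && \varsigma=(1-\kappa)^{-1}.
\end{aligned}$$

On this scale, the threshold (2) is

$$\zeta=\max\{\sqrt{2\ell}+\sqrt{2\log s},\ \varsigma\sqrt{2\log s}\}.$$

Fix a small $\eta>0$. Call a step *late* if $|A_m|\le\eta k$, and *early* otherwise. The symbol $\delta$ denotes positive constants that tend to zero with $\eta$.

#### E.1 The noise along the path

The next lemma shows that adaptive deletion does not raise the noise level above that of the full model.

**Lemma 2.** For every fixed unit vector $u\in\mathbb R^p$, every $m$ and every $\delta>0$,

$$P\Big(1+\|\hat\Theta_mu\|^2>\frac{1+\delta}{1-\kappa}\Big)\le e^{-c\sqrt n}$$

for large $n$, where $c$ depends only on $\delta$ and $\kappa$.

*Proof.* Put $D=\|\hat\Theta_mu\|^2$. For $0\le i\le k-m$, let $M_r(i)=E(1+D)^r$ for pure noise data of size $(n',k')=(n-i,k-i)$. Then $M_0(i)=M_r(k-m)=1$.

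By Proposition 1, on the event $\{1\in A_m\}$,

$$(\hat\theta_{m,1}'u)^2=\chi(1+D^-),\qquad 1+D=(1+\chi)(1+D^-).$$

Here $D^-$ is computed from $\mathcal D^{\{1\}}$, and $\chi\sim\chi^2_1/\chi^2_{n'}$ is independent of $D^-$. Expand $E[D(1+D)^{r-1}]$ over the variables and drop the indicator of survival. This gives

$$M_r(i)\le M_{r-1}(i)+k'E[\chi(1+\chi)^{r-1}]\,M_r(i+1).$$

Since $1/(1+\chi)$ has the beta law with parameters $(n'/2,1/2)$,

$$E[\chi(1+\chi)^{r-1}]=\frac1{n'-2r}\prod_{l=1}^{r-1}\Big(1+\frac1{n'-2l}\Big).$$

We have $n'\ge n-k$ and $k'/n'\le k/n$. For $r\le\sqrt n$, the coefficient of $M_r(i+1)$ is therefore at most some $\kappa'=\kappa+o(1)$. Induction upward in $r$ and downward in $i$ gives $M_r(i)\le(1-\kappa')^{-r}$. Apply Markov's inequality with $r=\lfloor\sqrt n\rfloor$. □

#### E.2 Success above the threshold

First, we bound $\beta_m$ by the average score. The sum of the scores in a model $A$ is $\operatorname{tr}(\mathcal E'M_A\mathcal E)$, where $M_A$ depends only on $X$ and has rank $|A|$. Under Rule F, $\operatorname{tr}M_A=|A|$, and $\|M_A\|$ is at most the condition number of $X_A'X_A$. Under Rule M, $M_A=nL_A'L_A$. By (T3) and a union bound, $\|M_A\|\le C$ for all $A$, and $\|M_A\|\le1+\delta$ for all $|A|\le\eta k$.

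Apply (T2) with $x=|A|y$, where $y=\log(ek/|A|)+\log\ell$. With probability tending to one, the average score in every non-empty $A$ is at most

$$p\operatorname{tr}M_A/|A|+2\|M_A\|(\sqrt{py}+y).$$

Consequently,

$$z(\beta_m)\le o(\sqrt\ell)\ \text{ at early steps},\qquad z(\beta_m)\le(1+\delta)\sqrt{2\ell}\ \text{ at late steps } m<k. \tag{E.1}$$

Next, consider a probe with coefficient $\theta$, and put $u=\theta/\|\theta\|$. We condition on the reduced data. Outside an event of probability $e^{-cn}$, we have $Q_m\le C$ at all steps and $Q_m\le1+\delta$ at late steps.

The process $u'R_m$ is centered Gaussian with variance $1+\|\hat\Theta_mu\|^2$. Lemma 2 bounds this variance for all steps and all $s$ directions at once. The increments have variance at most $C\|(P_l-P_m)\mathcal Eu\|^2/n$, so (T4) gives $E_0\max_m|u'R_m|\le C$.

*Case I.* By (T3) and a union bound, $\|P_A\mathcal E\|\le\delta\sqrt n$ for all $|A|\le\eta k$. The variance of $u'R_m$ is therefore at most $1+\delta$ at late steps. Put $U_m=u'R_m$. By (T2), outside an event of probability $o(1/s)$,

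$$U_m\ge-(1+\delta)\varsigma\sqrt{2\log s}\ \text{ at all steps},\qquad U_m\ge-(1+\delta)\sqrt{2\log s}\ \text{ at late steps}. \tag{E.2}$$

Moreover,

$$z(T_{m,0})\ge\{(1-o(1))\zeta+U_m\}/\sqrt{Q_m},$$

with $d/n$ in place of $Q_m$ under Rule M.

*Case II.* Here $\max_m|u'R_m|\le C\sqrt\ell=o(\sqrt a)$ outside an event of probability $k^{-3}$. Hence

$$z(T_{m,0})=\frac{(1+o(1))\,n\|\theta\|^2/\sqrt{2p}+N_m}{Q_m}. \tag{E.3}$$

We claim that (E.2) holds with $U_m=N_m$. By Lemma 1, $N_m$ has bounded mean and operator norm $o(\ell^{-1/2})$. Its variance is at most $\varsigma^2+o(1)$ at all steps and at most $1+\delta$ at late steps. Thus (T2) proves (E.2) at any fixed number of steps.

Divide the path into a fixed number of blocks. Choose them so short that, within a block, the matrices $M$ of the quadratic forms $N_m-N_l$ satisfy $\|M\|_F\le\delta$. The set on which $\|M\xi\|\le2\delta$ for all these matrices is convex, and its complement has probability $o(k^{-3})$. On this set, the largest centered oscillation within a block is $4\delta$-Lipschitz. It is $O_P(1)$ by D.2. By (T2), it exceeds $10\delta\sqrt\ell$ with probability $o(1/k)$. Since $\vartheta>0$, the claim follows.

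In both cases, take a union bound over the $s$ probes and choose $\eta$ small. Above the threshold, every probe has $z(T_{m,0})\ge c\sqrt\ell$ at early steps. At late steps, including $m=k$, it has $z(T_{m,0})\ge(1+c)\sqrt{2\ell}$, where $c$ does not depend on $\eta$. Together with (E.1), this proves recovery and the assertion about stopping.

#### E.3 Failure below the threshold

Failure below $a_*$ follows from Proposition 4(b). It remains to treat $\zeta=(1-c)\varsigma\sqrt{2\log s}$. Let all non-zero rows have the smallest permitted norm.

Put $r=\lfloor\eta k\rfloor$. For a fixed $A$ with $k-r$ elements, $\|(P_0-P_A)\mathcal E\|_F^2$ has the law $\chi^2_{rp}$. Apply chi-square lower tail bounds and a union bound over $A$. With probability tending to one, $\mathrm{RSS}_r-\mathrm{RSS}_0$ is at least $c_\eta rp$ in Case I and at least $r(p-C_\eta\sqrt p)$ in Case II. Each increment of RSS equals $\beta_m$ under Rule F and is at most $C\beta_m$ under Rule M. Hence some step $m<r$ has

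$$\beta_m\ge c_\eta p\quad(\text{Case I}),\qquad z(\beta_m)\ge-C_\eta\quad(\text{Case II}).$$

Fix such a step, and condition on the reduced data and on $V$. We show that each probe has $T_{m,0}<\beta_m$ with probability at least $s^{-1+c}$.

*Case I.* By (T3) and a union bound, $\|(P_0-P_m)\mathcal E\|\le\delta\sqrt n$, and so $\|\hat\Theta_m-\hat\Theta_0\|\le\delta$. Since $p=o(n)$, we also have $\hat\Theta_0'\hat\Theta_0=(\operatorname{tr}K_0)I+o_P(1)$ in operator norm. The covariance matrix $I+\hat\Theta_m'\hat\Theta_m$ of $R_m$ is thus within $\delta$ of $\varsigma^2I$.

For this centered Gaussian law, a centered ball of squared radius $c_\eta p/2$ has probability at least $e^{-C_\eta p}$. By the Gaussian shift formula, Jensen's inequality and the symmetry of the ball, $\sqrt d\,\theta+R_m$ falls in it with probability at least

$$\exp\{-C_\eta p-(1+\delta)\zeta^2/(2\varsigma^2)\}\ge s^{-1+c}.$$

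Since $Q_m\ge1$ and $d/n\to1$, this event implies $T_{m,0}<\beta_m$.

*Case II.* By Lemma 1, $N_m$ has variance $v\ge(1-\delta)\varsigma^2$. Its centered cumulant generating function is $(1+o(1))vx^2/2$ for $x=O(\sqrt\ell)$. Exponential tilting therefore gives

$$P(N_m\le-(1+\delta)\zeta)\ge\exp\{-(1+C\delta)\zeta^2/(2\varsigma^2)\}\ge s^{-1+c}.$$

By (E.3), apart from an event of probability $O(k^{-3})$, this implies $z(T_{m,0})\le-c\delta\sqrt\ell<z(\beta_m)$.

The off-diagonal correlations of $V^{-1}$ are, up to sign, sample partial correlations with of order $n$ degrees of freedom. They are all $O(\sqrt{\ell/n})$ with probability tending to one. By Proposition 1(b) and Nelson's inequality, any two of the $s$ events have joint probability at most $1+o(1)$ times the product of their probabilities. The expected number of events diverges, so Chebyshev's inequality shows that one occurs with probability tending to one. A true variable is then deleted at or before step $m$. □

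### F Proofs of Propositions 3 and 4

#### F.1 Proof of Proposition 3

For $\gamma=0$, the process $(W_u-W_t)_{u\le t}$ is independent of $\mu$ and $(W_u)_{u\ge t}$. Thus $W$ is Markov, and the conditional probability of $\{\mu>x\}$ given the path up to $t$ is a function of $W_t$. The Gaussian location family has a monotone likelihood ratio. Hence this function is non-decreasing, and the transition kernels of $W$ preserve stochastic order.

Round $\tilde\tau$ up to the grid $\{i/N\}$, and compare it with the grid rule of Appendix C. Both remove mass $1/N$ at each grid point. By induction, the values of the survivors under the grid rule stochastically dominate those under $\tilde\tau$. Indeed, transitions preserve this order, and so does removing the lowest mass from the dominating measure and any equal mass from the other. This proves the inequality at grid points. Let $N\to\infty$ and use Proposition 2(b). □

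#### F.2 Proof of Proposition 4

We return to the original sizes $(n,k)$ and keep $z$, $\zeta$ and $\ell$. For $a=O(a_*)$ and positive $x$ of order $\sqrt\ell$,

$$P(z(\chi_p^2)>x)=e^{-x^2/2+o(\ell)},\qquad P(z(\chi_p^2(a))<x)=e^{-(\zeta-x)_+^2/2+o(\ell)}.$$

In Case I these are Gaussian tail estimates, and in Case II they follow by exponential tilting.

Consider $k^{1+o(1)}$ central chi-square variables and $s^{1+o(1)}$ variables with non-centrality $a$. The tail estimates show that all of the latter exceed all of the former with probability tending to one if $a\ge(1+\epsilon)a_*$. If $a\le(1-\epsilon)a_*$ and the variables are independent, this probability tends to zero. As in E.3, independence can be replaced by correlations $o(1/\ell)$ between the underlying Gaussian vectors.

(a) Given $X$, the KOO scores have this form. Their non-centralities are

$$\|\theta_j\|^2/(K_0)_{jj}=(1+o_P(1))(1-\kappa)(n-s)\|\theta_j\|^2$$

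uniformly in $j$, and the correlations are $O_P(\sqrt{\ell/n})$. This proves (a).

(b) Put $s'=\lceil s/\ell\rceil$. Give $s-s'$ fixed variables independent $N_p(0,M^2I)$ coefficients. Among $3\lceil k/\ell\rceil$ other fixed variables, choose $s'$ uniformly. Give these independent coefficients, uniform on the sphere $(n-s)\|\theta\|^2=a$.

Let $M\to\infty$ with $n$ fixed. The prior mass of $\mathcal P(a)$ tends to one. Given $X$, the component of $Y$ along the first $s-s'$ columns becomes independent of the remaining data and the unknown support, in total variation. We may therefore project these columns out.

There remain $(1+o(1))(n-s)$ observations and $o(n)$ candidate variables. Fix $\delta>0$. By (T3), with probability tending to one, their Gram matrix is at most $(1+\delta)(n-s)I$. By adding noise, the sufficient statistic can then be generated from independent observations

$$N_p\big(\theta_j,\ I/\{(1+\delta)(n-s)\}\big).$$

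In this more informative experiment, the likelihood ratio of each row increases with its norm. The Bayes rule therefore keeps the $s'$ rows of largest norm. If $(1+\delta)(1-\epsilon)<1$, the preceding estimate shows that its probability of success tends to zero. This proves (b). □

## References

[1] Ament, S. and Gomes, C. (2021). On the optimality of backward regression: sparse recovery and subset selection. arXiv:2106.03235.

[2] Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.*, **25**, 362–366.

[3] Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. Preprint.

[4] Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory*, **58**, 1997–2017.

[5] Bertsimas, D., King, A. and Mazumder, R. (2016). Best subset selection via a modern optimization lens. *Ann. Statist.*, **44**, 813–852.

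[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

[7] Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, **51**, 312–333.

[8] Couvreur, C. and Bresler, Y. (2000). On the optimality of the backward greedy algorithm for the subset selection problem. *SIAM J. Matrix Anal. Appl.*, **21**, 797–808.

[9] Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.*, **26**, 3154–3177.

[10] El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA*, **110**, 14557–14562.

[11] Elesedy, B., Kanade, V. and Teh, Y. W. (2020). Lottery tickets in linear models: an analysis of iterative magnitude pruning. arXiv:2007.08243.

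[12] Freedman, D. A. (1983). A note on screening regression equations. *Amer. Statist.*, **37**, 152–155.

[13] Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press, Cambridge.

[14] Loynes, R. M. (1970). Stopping times on Brownian motion: some properties of Root's construction. *Z. Wahrsch. Verw. Gebiete*, **16**, 211–218.

[15] Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete*, **35**, 299–314.

[16] Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory*, **66**, 2517–2532.

[17] Oda, R., Ohishi, M., Suzuki, Y. and Yanagihara, H. (2021). An $\ell_{2,0}$-norm constrained matrix optimization via extended discrete first-order algorithms. Manuscript, Hiroshima University.

[18] Oda, R. and Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. *Electron. J. Statist.*, **14**, 1386–1412.

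[19] Roy, S., Tewari, A. and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.

[20] Rudelson, M. and Vershynin, R. (2010). Non-asymptotic theory of random matrices: extreme singular values. In *Proceedings of the International Congress of Mathematicians*, Vol. III, pp. 1576–1602.

[21] Salkever, D. S. (1976). The use of dummy variables to compute predictions, prediction errors, and confidence intervals. *J. Econometrics*, **4**, 393–397.

[22] She, Y., Shen, J. and Barbu, A. (2023). Slow kill for big data learning. arXiv:2305.01726.
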